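\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\Hil}{\mathcal H}
\newcommand{\ball}{\mathbb B_{\Hil}}
\newcommand{\Ker}{\mathbb K}
\newcommand{\Kt}{\widetilde K}
\newcommand{\fs}{f^*}
\newcommand{\ft}{\widetilde f}
\newcommand{\omt}{\widetilde\omega}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hip}[1]{\langle #1\rangle_{\Hil}}
\DeclareMathOperator{\mse}{MSE}
\DeclareMathOperator{\cov}{cov}

\title{A short proof of the maximum-risk formula for\\
spectrally-truncated kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

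\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression (KRR) can be made cheaper by keeping only the leading
eigenvalues of the kernel matrix. Amini found the exact maximum risk of the
resulting estimator over the unit ball of the reproducing kernel Hilbert space,
and deduced that truncation can improve on the full KRR. We give a simpler proof
of this formula. Along each eigenvector of the kernel matrix, the bias is the
inner product of the target with an explicit function. These functions are
orthogonal, and expanding a single square shows that the worst target points
along the longest of them. The proof uses no projection of the target, no matrix
inverse and no operator norm, and it removes the assumption that the kernel
matrix is invertible. The same argument determines exactly when truncation lowers
the risk at every point of the ball.
\end{abstract}

\section{Introduction}

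Suppose that an unknown function $\fs:\mathcal X\to\reals$ is observed with noise
at fixed points $x_1,\dots,x_n\in\mathcal X$:
\begin{align}\label{eq:model}
y_i=\fs(x_i)+w_i,\quad i=1,\dots,n,\qquad \ex w=0,\quad \cov(w)=\sigma^2I_n.
\end{align}
Let $\Hil$ be a reproducing kernel Hilbert space (RKHS) with kernel $\Ker$, and
let $\fs$ lie in its unit ball $\ball:=\{f\in\Hil:\norm{f}_\Hil\le1\}$. Kernel
ridge regression (KRR) estimates $\fs$ by minimizing
$\frac1n\sum_i(y_i-f(x_i))^2+\lambda\norm{f}_\Hil^2$ over $\Hil$. This requires
solving a linear system built from the kernel matrix
\begin{align*}
K:=\frac1n\big(\Ker(x_i,x_j)\big)\in\reals^{n\times n}.
\end{align*}
The \emph{spectrally-truncated} KRR (ST-KRR) first sets all but the $r$ largest
eigenvalues of $K$ to zero. The main theorem of Amini~\cite{amini} expresses its
maximum risk over $\ball$ exactly, in terms of $r$, $\lambda$, $\sigma^2/n$ and
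the spectrum of $K$.

The substance of that theorem is the maximization of the bias, and we know of two
existing ways to carry it out. (i)~The proof in~\cite{amini} replaces $\fs$ by its
projection onto the span of the $\Ker(\cdot,x_j)$, after checking that nothing is
lost. It then uses $K^{-1}$ to describe the projected ball as an ellipsoid, rotates
and rescales the ellipsoid to a Euclidean ball, and evaluates an operator norm.
Amini, Baumgartner and Feng~\cite[Theorem~1]{abf} later gave the risk at a fixed
target in spectral coordinates, also for invertible $K$; from there the
maximization over $\ball$ still has to be done. (ii)~In the manner of spectral
regularization theory~\cite{ehn}, one can write the bias as $T\fs$ for an operator
$T:\Hil\to\reals^n$, compute its adjoint, and quote the identity
$\norm{T}^2=\norm{TT^*}$ and the spectral formula for the norm of a symmetric
matrix. This standard route also avoids the projection and $K^{-1}$, but leaves the
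maximization to the two quoted results.

In this note, we work with scalars throughout and do the maximization in one line.
As in~\cite{amini}, we start from the first-order condition and separate bias from
variance. We then leave $\fs$ as it is, and write the squared bias as
$\sum_i\hip{\fs,g_i}^2$ for explicit orthogonal functions $g_i$. The maximum of
this sum over $\ball$ is $\max_i\norm{g_i}_\Hil^2$, because one square is
nonnegative. This square replaces all the steps listed under~(i), and both results
quoted under~(ii). Apart from the reproducing property and the eigendecomposition
that defines the estimator, no result is cited in the proof. Since we never divide
by an eigenvalue, a singular $K$ needs no separate treatment. Repeated design points
and kernels of rank less than $n$ are therefore covered.

The ingredients are classical, and our contribution is the shorter way of combining
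them. Writing the error of a linear rule as an inner product with a representer goes
back at least to Golomb and Weinberger~\cite{gw}. Up to scaling, the $g_i$ are the
(uncentered) kernel principal components~\cite{ssm}, which also appear
in~\cite{abf}. Their counterpart for splines is the Demmler--Reinsch
basis~\cite{dr}; see Speckman~\cite{speckman} for the maximum risk of linear
smoothers in that setting. The square that we expand is a variant of the one in the
textbook proof of Bessel's inequality.

\section{Preliminaries}

For $f\in\Hil$ and $\omega\in\reals^n$, define
\begin{align*}
Sf:=\frac1{\sqrt n}\big(f(x_1),\dots,f(x_n)\big)^T,\qquad
f_\omega:=\frac1{\sqrt n}\sum_{j=1}^n\omega_j\,\Ker(\cdot,x_j).
\end{align*}
The definition of $K$ and the reproducing property $\hip{f,\Ker(\cdot,x)}=f(x)$
give, respectively,
\begin{align}\label{eq:ident}
Sf_\omega=K\omega,\qquad \hip{f,f_\omega}=\omega^TSf.
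\end{align}
Errors are measured in the empirical norm $\norm{f}_n:=\norm{Sf}$, where
$\norm{\cdot}$ is the Euclidean norm. The risk of an estimator $\ft$ is
$\mse(\ft,\fs):=\ex\norm{\ft-\fs}_n^2$.

\section{Main results}

Fix an orthonormal basis $u_1,\dots,u_n$ of eigenvectors of $K$, with eigenvalues
$\mu_1\ge\dots\ge\mu_n\ge0$, and put $\mu_{n+1}:=0$. Ties and zeros are allowed.
For $1\le r\le n$, the truncated kernel matrix is
$\Kt:=\sum_{i=1}^r\mu_iu_iu_i^T$.

\begin{definition}[{\cite[Definition~1]{amini}}]\label{dfn:st}
Given $\lambda>0$, we call $\ft_{r,\lambda}=f_{\omt}$ an \emph{ST-KRR estimator} if
$\omt$ minimizes
\begin{align}\label{eq:obj}
\frac1n\norm{y-\sqrt n\,\Kt\omega}^2+\lambda\,\omega^T\Kt\omega
\end{align}
over all $\omega\in\reals^n$ and also satisfies $\Kt\omt=K\omt$.
\end{definition}

One such vector is $\omt=n^{-1/2}\sum_{i\le r}(\mu_i+\lambda)^{-1}(u_i^Ty)\,u_i$,
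but the results below hold for every choice. Taking $r=n$ gives the full KRR. The
following is Theorem~1 of~\cite{amini}, without the assumption $\mu_n>0$ made there.

\begin{theorem}\label{thm:main}
Let $h(\lambda;x):=\lambda^2x/(x+\lambda)^2$ and
$H_r(\lambda):=\max_{1\le i\le r}h(\lambda;\mu_i)$. Under model~\eqref{eq:model},
for every $r\in\{1,\dots,n\}$ and $\lambda>0$, any ST-KRR estimator satisfies
\begin{align}\label{eq:main}
\sup_{\fs\in\ball}\mse(\ft_{r,\lambda},\fs)
=\max\big\{H_r(\lambda),\,\mu_{r+1}\big\}
+\frac{\sigma^2}{n}\sum_{i=1}^r\Big(\frac{\mu_i}{\mu_i+\lambda}\Big)^2.
\end{align}
\end{theorem}

The first term is the worst-case squared bias and the second is the variance. The
proof shows that the supremum is attained at a multiple of one of the functions
$f_{u_i}$.

\subsection{Domination at every target}

In~\eqref{eq:main}, the bias is a maximum over directions while the variance is a
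sum. Discarding directions therefore saves variance at no cost in worst-case bias
as long as $\mu_{r+1}\le H_n(\lambda)$. This is the ``free lunch''
of~\cite[Corollary~1]{amini}, which compares maximum risks only. Our argument
applies equally to the difference of the two risks.

\begin{corollary}\label{cor:dom}
For every $1\le r<n$ and $\lambda>0$,
\begin{align}\label{eq:dom}
\max_{\fs\in\ball}\big[\mse(\ft_{r,\lambda},\fs)-\mse(\ft_{n,\lambda},\fs)\big]
=\mu_{r+1}-h(\lambda;\mu_{r+1})
-\frac{\sigma^2}{n}\sum_{i>r}\Big(\frac{\mu_i}{\mu_i+\lambda}\Big)^2.
\end{align}
\end{corollary}

Thus ST-KRR is strictly better than the full KRR at every $\fs\in\ball$ if and only
if the right-hand side of~\eqref{eq:dom} is negative. Appendix~\ref{app:rates} shows
that under polynomial eigendecay this happens with $r$ of the usual order.
Domination among general linear estimators over an ellipsoid is studied by
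Eldar~\cite{eldar}. Comparisons of principal component regression with ridge
regression at every target, up to constant factors, are given
in~\cite{dhillon,kim}.

\section{Proof of the main result}

We first prove a form of Bessel's inequality, and then Theorem~\ref{thm:main}.
Corollary~\ref{cor:dom} is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:square}
If $g_1,\dots,g_m\in\Hil$ are pairwise orthogonal and $M:=\max_i\norm{g_i}_\Hil^2$,
then $\max_{f\in\ball}\sum_i\hip{f,g_i}^2=M$.
\end{lemma}

\begin{proof}
We may assume $M>0$. For $f\in\ball$ and $c_i:=\hip{f,g_i}$,
\begin{align*}
0\le\Big\|Mf-\sum_ic_ig_i\Big\|_\Hil^2
=M^2\norm{f}_\Hil^2-2M\sum_ic_i^2+\sum_ic_i^2\norm{g_i}_\Hil^2
\le M\Big(M-\sum_ic_i^2\Big).
\end{align*}
So $\sum_ic_i^2\le M$, with equality at $f=g_j/\sqrt M$ for a longest $g_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ft=\ft_{r,\lambda}$. Let $\gamma_i:=\mu_i/(\mu_i+\lambda)$ for $i\le r$ and
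$\gamma_i:=0$ for $i>r$, and put $g_i:=(1-\gamma_i)f_{u_i}$.

The gradient of~\eqref{eq:obj} vanishes at $\omt$, that is,
$(\Kt+\lambda I)\Kt\omt=\Kt y/\sqrt n$. Here $\Kt\omt=K\omt=S\ft$, so multiplying
by $u_i^T$ gives $u_i^TS\ft=\gamma_iu_i^Ty/\sqrt n$. Since $y=\sqrt n\,S\fs+w$, it
follows from~\eqref{eq:ident} that
\begin{align*}
u_i^TS(\ft-\fs)=\frac{\gamma_i}{\sqrt n}\,u_i^Tw-\hip{\fs,g_i}.
\end{align*}
Each $u_i^Tw$ has mean zero and variance $\sigma^2$. Squaring, taking expectations
and summing over $i$, we get
\begin{align}\label{eq:risk}
\mse(\ft,\fs)=\sum_{i=1}^n\hip{\fs,g_i}^2+\frac{\sigma^2}{n}\sum_{i=1}^r\gamma_i^2.
\end{align}
By~\eqref{eq:ident}, $\hip{f_{u_i},f_{u_j}}=u_j^TKu_i=\mu_i1\{i=j\}$. Hence the
$g_i$ are orthogonal, and $\norm{g_i}_\Hil^2=(1-\gamma_i)^2\mu_i$ equals
$h(\lambda;\mu_i)$ for $i\le r$ and $\mu_i$ for $i>r$. By Lemma~\ref{lem:square},
the maximum over $\ball$ of the first sum in~\eqref{eq:risk} is
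$\max\{H_r(\lambda),\mu_{r+1}\}$.
\end{proof}

\appendix

\section{Remaining proofs}\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
Apply~\eqref{eq:risk} at truncation levels $r$ and $n$, and subtract. The terms with
$i\le r$ cancel, which leaves
\begin{align*}
\sum_{i>r}a_i\hip{\fs,f_{u_i}}^2
-\frac{\sigma^2}{n}\sum_{i>r}\Big(\frac{\mu_i}{\mu_i+\lambda}\Big)^2,
\qquad a_i:=1-\frac{\lambda^2}{(\mu_i+\lambda)^2}\ge0.
\end{align*}
The functions $\sqrt{a_i}\,f_{u_i}$ are orthogonal, with squared norms
$a_i\mu_i=\mu_i-h(\lambda;\mu_i)$. Both $a_i$ and $\mu_i$ are nonincreasing in $i$,
so the largest of these norms is at $i=r+1$. Lemma~\ref{lem:square} now
gives~\eqref{eq:dom}.
\end{proof}

\section{Rate calculations}\label{app:rates}

Suppose $\mu_{r+1}>0$. We have $x-h(\lambda;x)=x^2(x+2\lambda)/(x+\lambda)^2$, and
$\mu_i+\lambda\le\mu_{r+1}+\lambda$ for $i>r$. So the right-hand side
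of~\eqref{eq:dom} is negative whenever
\begin{align}\label{eq:suff}
\mu_{r+1}+2\lambda<\frac{\sigma^2}{n}\sum_{i>r}\Big(\frac{\mu_i}{\mu_{r+1}}\Big)^2.
\end{align}
Fix $\sigma,\alpha>0$, and assume that $\mu_i\asymp i^{-2\alpha}$ for $i\le n$ and
$\lambda\asymp\varepsilon_n:=n^{-2\alpha/(2\alpha+1)}$, with constants independent
of $i$ and $n$. Take $r=\lceil Cn^{1/(2\alpha+1)}\rceil$ with $C\ge1$, and let $n$
be large enough that $2r\le n$. The left-hand side of~\eqref{eq:suff} is
$\lesssim\varepsilon_n$. Keeping only the terms $r<i\le2r$ shows that the right-hand
side is $\gtrsim r/n\ge C\varepsilon_n$. The implied constants do not depend on $C$.
Hence, for a large enough constant $C$ and all large $n$, ST-KRR has strictly
smaller risk than the full KRR at every $\fs\in\ball$.

\end{document}
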